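\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\vs}{V^\star}

\title{The Price of Aggregation in Churn-Aware Recommendation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recommender serves anonymous users who leave at their first dislike. To plan optimally, it needs the joint distribution of preferences over the whole catalog. We ask how much welfare is lost when it sees only the distribution of preferences on each set of $r$ categories, with no link between the tables. If like-probabilities are at most $1-1/H$, we prove that the best achievable approximation ratio is
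\[
1+\Theta\!\left(\frac{\log H}{r^2}\right),
\]
uniformly for $1\le r\le H^{\alpha}$ with any fixed $\alpha<1/2$. The numbers of user types and categories are unrestricted. Tables of order $\Theta(\sqrt{\log H/\varepsilon})$ are therefore necessary and sufficient for planning within a factor $1+\varepsilon$, although evaluating a given policy requires order $\Omega(\sqrt H)$.

The upper bound comes from a randomized transformation of policies that uses no data. It takes a policy that is good for any model matching the tables and makes it good for every population matching them. If users can stay after a dislike, the order required for a constant ratio rises to $\Omega(H/\log H)$.
\end{abstract}

\section{Introduction}

Recommender systems (RSs) increasingly have to work without individual user records. This makes recommendation risky: the RS must learn about each user within one session, and a poor suggestion can end that session. Keinan and Ben-Porat~\cite{KB} capture this tension in their \textsc{Rec-APC} model. A user of unknown type receives recommendations until the first dislike, and the RS maximizes the expected number of likes. They prove that optimal policies converge in well-separated instances, and they give a branch-and-bound algorithm for the planning problem.

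Their RS starts from a table of personas, which lists the frequency of every type and its preference for every category. They deliberately leave aside how this table is obtained. Yet if the personas really are homogeneous, the table is the full joint distribution of preferences. For a diverse population, it is as detailed as the individual records with the names removed, and such records are easy to re-identify~\cite{NS08}. A common alternative is to release only low-order marginals, or synthetic personas fitted to them~\cite{TUV,Zhou}. An RS that plans on such data may rely on correlations that do not exist, and it may miss correlations that do.

This leaves open the question that motivates the model: \emph{how aggregated can preference data be and still support near-optimal recommendation under churn?} There is reason for pessimism. A long session is a conjunction of many likes, and low-order marginals say little about long conjunctions. We show that very low orders nevertheless suffice, and we determine the trade-off up to constant factors.

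\subsection{Our contribution}

The \emph{order-$r$ aggregate} of a population consists of its preference distributions on all sets of at most $r$ categories. The \emph{price of aggregation} $\rho_r(H)$ is the best worst-case ratio between the optimal welfare and the welfare achieved from this aggregate alone. Here $1-1/H$ bounds the like-probabilities, so $H$ bounds the expected length of a session.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]
For $r\le H^{0.49}$, the price of aggregation is $1+\Theta(\log H/r^2)$.
\end{theorem}

The result describes both the large losses when $r^2\ll\log H$ and the rate at which the loss vanishes when $r^2\gg\log H$. It also separates planning from evaluation exponentially: estimating the value of a given policy within a constant factor requires $r=\Omega(\sqrt H)$ (Proposition~\ref{prop:fragile}).

The upper bound rests on a transfer theorem (Theorem~\ref{thm:transfer}). We split time into random blocks of geometrically growing length and repeat one sampled recommendation throughout each block. For a suitable random block scale, the new policy earns on the \emph{true} population what the original earned on the \emph{fitted} one, up to a factor $1+O(\log H/r^2)$. The fitted personas may be entirely fictitious, provided that they reproduce the aggregate. Any \textsc{Rec-APC} solver can be used as a black box, and the guarantee tolerates noise in the tables.

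Finally, we show that the phenomenon depends on the feedback structure of \textsc{Rec-APC}. In the extension suggested in~\cite{KB}, where a dislike need not end the session, the price is $\Omega(H/(r\log H))$ (Proposition~\ref{prop:rich}). All proofs are self-contained.

\subsection{Related work}

\paragraph{Sequential recommendation with churn.}
Berry and Fristedt~\cite{BF} study bandits that stop at the first failure. They show that a single arm is optimal when the arms are independent and the discounting is superregular. The benefit of planning thus comes from dependence between categories, which is the information that aggregation obscures. Ben-Porat et al.~\cite{BCLLM} introduce departing bandits and give learning algorithms for one type, and for two types and two categories. The closest work is~\cite{KB}, whose session model we adopt unchanged. We know of no earlier guarantee for this model from marginal information.

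\paragraph{Decisions from aggregated information.}
Agrawal et al.~\cite{ADSY} bound the loss from ignoring correlations in stochastic optimization. Zhou et al.~\cite{Zhou} use polynomial approximation to bound the additive excess risk of linear models trained on marginal-preserving synthetic data. For prophet inequalities, Abdallah and Wajc~\cite{AW} show that even a very high order of independence leaves a constant loss against the optimal online policy. Megow et al.~\cite{MSV} study the limits of moment information in search. Our setting assumes no independence, and our guarantees are multiplicative, so they remain meaningful when rare users generate most of the welfare.

\paragraph{Approximate inclusion--exclusion.}
The square in $r^2$ goes back to Linial and Nisan~\cite{LN}. They show that the $r$-wise intersections of $n$ events determine the probability of their union within a factor $O(n/r^2)$ when $r\le\sqrt n$, and with exponentially decaying error beyond that. Our Lemmas~\ref{lem:moments} and~\ref{lem:cheb} are standard Chebyshev constructions from this line of work; see also~\cite{NSz,BIVW,WY}. Sandwiching by low-degree functions is a standard tool for limited independence~\cite{Bazzi}. We also borrow the idea behind min-wise sampling~\cite{Broder}, and the use of geometrically growing search sets from quantum search with advice~\cite{Mon}. The new ingredients are the multiscale policy transformation, its survival certificate, and the instances showing that it is optimal.

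\section{Problem Definition}

We first recall the session model and define the information available to the RS. We then show why accurately solving a fitted model is not enough. Logarithms are natural unless a base is given, and $[n]=\{1,\dots,n\}$.

\subsection{The Model}

Let $K$ be a finite set of categories and let $H\ge2$ be an integer. A \emph{profile} is a vector $x\in[0,1-1/H]^K$, and a \emph{population} $\mu$ is a finitely supported distribution on profiles. In the notation of~\cite{KB}, the profiles are the columns of $\mathbf P$, their probabilities form the prior $\mathbf q$, and $p_{\max}\le1-1/H$.

\paragraph{Sessions and policies.}
A user with a hidden profile $x\sim\mu$ arrives. In each round, the RS recommends a category $k$. The user likes it with probability $x(k)$, independently across rounds, and otherwise leaves. Every continuing session has the same feedback history, so a policy is a sequence $\pi=(\pi_t)_{t\ge1}$ of categories. A \emph{randomized policy} is a random sequence drawn independently of the user.

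\paragraph{Welfare.}
The expected number of likes of a profile, the welfare, and the optimal welfare are
\[
F(x,\pi)=\sum_{t\ge1}\prod_{j\le t}x(\pi_j),\qquad
V_\mu(\pi)=\E_{x\sim\mu}F(x,\pi),\qquad
\vs_\mu=\sup_\pi V_\mu(\pi).
\]
All three are at most $H-1$. For a randomized policy, $F$ and $V_\mu$ include an expectation over the policy. Randomization does not increase $\vs_\mu$.

\subsection{Aggregates and Their Price}

\begin{definition}[Aggregate]
For an integer $r\ge1$, the \emph{order-$r$ aggregate} of $\mu$ is the collection of the laws of $(x(k))_{k\in S}$ for all $S\subseteq K$ with $|S|\le r$. We write $\mu\equiv_r\nu$ if $\mu$ and $\nu$ have the same order-$r$ aggregate.
\end{definition}

This information can also be described in terms of anonymous feedback. The \emph{retention curve} of a policy gives, for each $t$, the probability of at least $t$ likes.

\begin{observation}
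We have $\mu\equiv_r\nu$ if and only if every policy that uses at most $r$ distinct categories has the same retention curve under $\mu$ and $\nu$.
\end{observation}

Indeed, these curves list the mixed moments of every set of at most $r$ coordinates, and moments determine finitely supported distributions. To allow for noisy tables, define
\[
d_r(\mu,\nu)=\sup_{|S|\le r,\ u\in[0,1]^S}
\bigl|\mu\{x:x(k)\ge u_k\ \forall k\in S\}-\nu\{x:x(k)\ge u_k\ \forall k\in S\}\bigr|.
\]
This distance vanishes when $\mu\equiv_r\nu$.

\begin{definition}[Price of aggregation]
An \emph{order-$r$ planner} maps $K$, $H$ and an order-$r$ aggregate to a randomized policy. Writing $\mathcal A(\mu)$ for the output of planner $\mathcal A$ on the aggregate of $\mu$, let
\[
\rho_r(H)=\inf_{\mathcal A}\ \sup_{K,\ \mu:\,\vs_\mu>0}\ \frac{\vs_\mu}{V_\mu(\mathcal A(\mu))}.
\]
\end{definition}

The price measures a lack of information. We place no computational restriction on the planner.

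\subsection{An Example and the Fragility of Fitted Models}

\begin{example}\label{ex:veto}
Suppose that the catalog is large. For each category, $90\%$ of the users have like-probability $0.99$, and the rest never like it. In the fitted model, the same $10\%$ reject all categories. Every policy is then optimal, with value $0.9\cdot99=89.1$. In the true population, the rejections are independent across categories. The order-$1$ aggregates agree, and a fixed category still earns $89.1$. However, a policy that keeps showing new categories earns only about $0.891/(1-0.891)\approx8.2$.
\end{example}

Such rejections can be hidden from aggregates of any order. Let $C_d$ be the Chebyshev polynomial of degree $d$, so that $C_d(\cos\theta)=\cos(d\theta)$ and $C_d(\cosh\theta)=\cosh(d\theta)$.

\begin{lemma}\label{lem:moments}
For every $r\ge1$ and $a\in(0,1)$, there are finitely supported random variables $\xi_0,\xi_1\in[0,1]$ with equal first $r$ moments, such that $\Prob(\xi_0=0)\ge1-r^2a$ and $\xi_1\ge a$ always.
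\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
Let $R(y)=C_r\bigl(\frac{1+a-2y}{1-a}\bigr)$. There are points $a=y_0<\dots<y_r=1$ with $R(y_j)=(-1)^j$. By Lagrange interpolation, every polynomial $f$ of degree at most $r$ satisfies
\begin{equation}\label{eq:lagrange}
f(0)=\sum_{j=0}^r c_jf(y_j),\qquad c_j=\prod_{i\ne j}\frac{y_i}{y_i-y_j}.
\end{equation}
The sign of $c_j$ is $(-1)^j$. Taking $f=1$ and $f=R$ gives $\sum_jc_j=1$ and $\sum_j|c_j|=R(0)$. Hence
\[
W:=\sum_{j\text{ even}}c_j=1+\sum_{j\text{ odd}}|c_j|=\frac{1+R(0)}2.
\]
Let $\xi_1=y_j$ with probability $c_j/W$ for even $j$. Let $\xi_0=0$ with probability $1/W$, and $\xi_0=y_j$ with probability $|c_j|/W$ for odd $j$. The moments agree by~\eqref{eq:lagrange}.

Write $\sqrt a=\tanh\theta$. Then $\frac{1+a}{1-a}=\cosh(2\theta)$, so $W=\cosh^2(r\theta)$. By concavity of $\tanh$ on $[0,\infty)$, we get $1/W=1-\tanh^2(r\theta)\ge1-r^2a$.
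\end{proof}

Given a population $\lambda$, define the \emph{vetoed population} $\lambda[\xi]$ as follows. Draw $x\sim\lambda$ and $\xi$ independently. Then replace each coordinate of $x$ by zero, independently, with probability $\xi$. Given $\xi$, the probability of a veto pattern on at most $r$ coordinates is a polynomial in $\xi$ of degree at most $r$. Therefore
\begin{equation}\label{eq:same}
\lambda[\xi_0]\equiv_r\lambda[\xi_1].
\end{equation}
If $D_t$ is the number of distinct categories among $\pi_1,\dots,\pi_t$, then
\begin{equation}\label{eq:vetovalue}
V_{\lambda[\xi]}(\pi)=\sum_{t\ge1}\E\bigl[(1-\xi)^{D_t}\bigr]\cdot\E_{x\sim\lambda}\prod_{j\le t}x(\pi_j).
\end{equation}

\begin{proposition}\label{prop:fragile}
For all $H\ge2$, $r\ge1$ and $\eta\in(0,1)$, there are populations $\mu\equiv_r\nu$ and a policy $\pi$ such that
\[
V_\nu(\pi)\ge(1-\eta)(H-1),\qquad \vs_\mu\ge(1-\eta)(H-1),\qquad V_\mu(\pi)\le r^2/\eta.
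\]
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:fragile}]
Put $a=\eta/r^2$, and choose $n$ with $(1-a)^n(H-1)\le1$. Let $\lambda$ have a single profile, equal to $1-1/H$ on each of $n$ categories. Take $\nu=\lambda[\xi_0]$ and $\mu=\lambda[\xi_1]$. Every policy earns at least $(1-\eta)(H-1)$ on $\nu$. By~\eqref{eq:same}, a fixed category earns equally much on $\mu$ and $\nu$. If $\pi$ begins with $n$ distinct categories, then~\eqref{eq:vetovalue} gives $V_\mu(\pi)\le\sum_{t=1}^n(1-a)^t+(1-a)^n(H-1)\le1/a$.
\end{proof}

Thus a nearly optimal policy for a perfectly fitted model can lose a factor $\Omega(H/r^2)$ on the true population. In particular, the aggregate does not determine policy values within a constant factor unless $r=\Omega(\sqrt H)$.

\section{Warm-Up: Coarsening at a Single Scale}

The policy in Proposition~\ref{prop:fragile} fails because it changes category too often. In this section, we reduce the number of changes and bound the cost of doing so.

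\begin{definition}[Coarsening]\label{def:coarse}
Given a policy $\pi$ and $\Delta>0$, the randomized policy $\pi^\Delta$ is defined as follows. Draw $\phi$ uniformly from $[0,1)$, and put $t_i=e^{(i+\phi)\Delta}$ for $i\ge-1$. The \emph{blocks} are the nonempty sets $\mathbb Z\cap(t_{i-1},t_i]$, $i\ge0$. Independently for each block $B$, draw a uniform $j\in B$ and recommend $\pi_j$ in every round of $B$.
\end{definition}

To analyze survival up to a real time $t\ge1$, we consider the grid that has an endpoint at $t$. Let $\mathcal B_\Delta(t)$ consist of the nonempty sets
\[
\mathbb Z\cap\bigl(te^{-(i+1)\Delta},\,te^{-i\Delta}\bigr],\qquad i\ge0.
\]
These sets partition $[\lfloor t\rfloor]$. The $i$-th set can be nonempty only if $te^{-i\Delta}\ge1$, so
\begin{equation}\label{eq:count}
|\mathcal B_\Delta(t)|\le1+\frac{\log t}{\Delta}.
\end{equation}
With these blocks, profile $x$ likes the first $\lfloor t\rfloor$ recommendations with probability
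\[
\sigma_\Delta(t,x)=\prod_{B\in\mathcal B_\Delta(t)}\ \frac1{|B|}\sum_{j\in B}x(\pi_j)^{|B|}.
\]
Different times use different grids. The random shift $\phi$ lets one policy account for all of them.

\begin{lemma}\label{lem:coarse}
For all $\pi$, $x$ and $\Delta>0$, we have $\int_1^\infty\sigma_\Delta(t,x)\,dt\le(1+2\Delta)\,F(x,\pi^\Delta)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:coarse}]
Let $\tau$ be the number of likes under $\pi^\Delta$. We claim that
\[
\sum_{i\ge0}(t_i-t_{i-1})\,\ind\{\lfloor t_i\rfloor\le\tau\}\le(2-e^{-\Delta})\,\tau.
\]
If the left side is nonzero, then $\tau\ge1$ and the sum telescopes to at most $\tau+1-t_{-1}\le\tau+1-e^{-\Delta}$. This proves the claim.

Given $\phi$, the event $\lfloor t_i\rfloor\le\tau$ has probability $\sigma_\Delta(t_i,x)$. Also, $t_i-t_{i-1}=(1-e^{-\Delta})t_i$ and $dt_i/d\phi=\Delta t_i$. Taking expectations therefore gives
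\[
\frac{1-e^{-\Delta}}{\Delta}\int_1^\infty\sigma_\Delta(t,x)\,dt\le(2-e^{-\Delta})\,F(x,\pi^\Delta).
\]
Finally, $\frac{\Delta(2-e^{-\Delta})}{1-e^{-\Delta}}=\Delta+\frac{\Delta}{1-e^{-\Delta}}\le1+2\Delta$, because $e^\Delta\ge1+\Delta$.
\end{proof}

The AM--GM inequality gives $\sigma_\Delta(t,x)\ge\prod_{j\le t}x(\pi_j)$. Hence coarsening loses a factor of at most $1+2\Delta$. Taking $\Delta$ of order $(\log H)/r$ leaves about $r$ blocks in the relevant horizon, and a policy with $r$ categories can be evaluated from the aggregate. This suggests a price of $1+O(\log H/r)$. To do better, we use about $r^2$ blocks.

\section{Transferring Policies between Populations}

In this section, we turn any policy $\pi$ into a randomized policy $\widetilde\pi$ and construct a function $g$ with
\[
F(x,\pi)/\kappa\ \le\ g(x)\ \le\ F(x,\widetilde\pi)\qquad\text{for every profile }x,
\]
where $\kappa=1+O(\log(Hr)/r^2)$. The mean of $g$ will be determined by the order-$r$ aggregate, even though the values of the two policies need not be.

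\subsection{Preliminaries: Leaders and Polynomials}

We first place all coarsenings on one probability space. Let $U_1,U_2,\dots$ be independent and uniform on $(0,1)$, and put
\[
Y_j=\ind\{U_j\le x(\pi_j)\}.
\]
These are the like indicators of the original policy. The \emph{leader} $j(B)$ of a finite set $B$ of rounds is the round $j\in B$ with the largest $U_j$. It is almost surely unique, and it does not depend on $x$.

\begin{lemma}\label{lem:leader}
The probability that $Y_{j(B)}=1$ for all $B\in\mathcal B_\Delta(t)$ is exactly $\sigma_\Delta(t,x)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:leader}]
The events for disjoint blocks are independent. For a single block,
\[
\Prob(Y_{j(B)}=1)=\sum_{j\in B}\int_0^{x(\pi_j)}u^{|B|-1}\,du=\frac1{|B|}\sum_{j\in B}x(\pi_j)^{|B|}.\qedhere
\]
\end{proof}

Surviving an entire coarsened block is thus equivalent to liking one round of the original policy. Next, we need a low-degree test for whether all leaders are liked. For a polynomial $A$, let $\|A\|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative.

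\begin{lemma}\label{lem:cheb}
For every $n\ge1$, there is a polynomial $A_n$ of degree at most $\max\{1,4\sqrt{n-1}\}$ such that
\[
A_n(1)=1,\qquad 0\le A_n(i/n)\le\tfrac14\ \text{ for }i=0,\dots,n-1,\qquad \|A_n\|\le5^{\deg A_n}.
\]
We can take $A_1(y)=y$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:cheb}]
For $n\ge2$, put $d=\lceil\sqrt{n-1}\rceil$ and $\beta=n/(n-1)\le2$, and let $A_n(y)=\bigl(C_d(\beta y)/C_d(\beta)\bigr)^2$. Its degree is $2d\le4\sqrt{n-1}$. The polynomial $C_d$ is convex on $[1,\infty)$, with $C_d(1)=1$ and $C_d'(1)=d^2$. Hence $C_d(\beta)\ge1+d^2/(n-1)\ge2$. Since $|C_d|\le1$ on $[0,1]$, the bounds on the values follow. Induction using $C_{i+1}(z)=2zC_i(z)-C_{i-1}(z)$ gives $\|C_d(\beta\,\cdot)\|\le5^d$, which bounds the norm.
\end{proof}

\subsection{A Multiscale Coarsening Algorithm}

The test in Lemma~\ref{lem:cheb} can give credit $1/4$ for a user who has left. We pay for this error by occasionally running a coarser policy, which keeps some of the users that the finer one loses. A user lost at $m$ scales will fail $m$ tests and receive credit at most $4^{-m}$. We give the remaining scales exactly this much weight.

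Fix $H$ and $r$, and set
\[
T=Hr^2+1,\qquad L=\log T,\qquad \delta=\frac{225L}{r^2},\qquad \Delta_s=2^s\delta.
\]
Let $J\ge0$ be the smallest integer with $\Delta_J>L$. Define $w_s=3\cdot4^{-s-1}$ for $0\le s<J$, and $w_J=4^{-J}$. Summing geometric series gives
\begin{equation}\label{eq:weights}
\sum_{s=m}^Jw_s=4^{-m}\quad(0\le m\le J),\qquad Z:=\sum_{s=0}^Jw_s(1+2\Delta_s)\le1+3\delta.
\end{equation}

\begin{algorithm}[ht]
\caption{Multiscale coarsening}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE A policy $\pi$ and integers $H\ge2$, $r\ge1$
\ENSURE A randomized policy $\widetilde\pi$
\STATE Draw $s\in\{0,\dots,J\}$ with probability $w_s(1+2\Delta_s)/Z$
\STATE \textbf{Return} the coarsening $\pi^{\Delta_s}$ from Definition~\ref{def:coarse}
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} uses no preference data. After choosing a scale and a shift, it makes one random lookup in $\pi$ per block.

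\subsection{A Low-Order Certificate of Survival}

\begin{proposition}\label{prop:cert}
For every policy $\pi$ and $t\in[1,T]$, there is a function $g_t$ on profiles, depending on $\pi$ only through $\pi_1,\dots,\pi_{\lfloor t\rfloor}$, such that
\begin{equation}\label{eq:sandwich}
\prod_{j\le t}x(\pi_j)\ \le\ g_t(x)\ \le\ \sum_{s=0}^Jw_s\,\sigma_{\Delta_s}(t,x)\qquad\text{for all }x.
\end{equation}
Moreover, $|\E_\mu g_t-\E_\nu g_t|\le5^r d_r(\mu,\nu)$ for all populations $\mu,\nu$ on $K$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:cert}]
Let $\mathcal L_s$ be the set of leaders of the blocks in $\mathcal B_{\Delta_s}(t)$, and let $n_s=|\mathcal L_s|$. Each block at scale $s+1$ is a union of blocks at scale $s$, and its leader leads one of them. Thus
\[
\mathcal L_0\supseteq\mathcal L_1\supseteq\dots\supseteq\mathcal L_J.
\]
By~\eqref{eq:count}, $n_s\le1+L/\Delta_s$. In particular, $n_J=1$. Define
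\[
Q=\prod_{s=0}^JA_{n_s}\Bigl(\frac1{n_s}\sum_{j\in\mathcal L_s}Y_j\Bigr),\qquad g_t(x)=\E_U[Q].
\]

\paragraph{The sandwich.}
Put $I_s=\prod_{j\in\mathcal L_s}Y_j$, so that $I_0\le I_1\le\dots\le I_J$. We claim that
\begin{equation}\label{eq:pointwise}
\prod_{j\le t}Y_j\ \le\ Q\ \le\ \sum_{s=0}^Jw_sI_s.
\end{equation}
All factors of $Q$ are nonnegative, and they all equal $1$ if every $Y_j$ equals $1$. This gives the left inequality.

If $I_J=0$, then the last factor is $A_1(0)=0$, and the right inequality holds. Otherwise, let $m$ be the smallest index with $I_m=1$. The factors with $s<m$ are at most $1/4$, and the others equal $1$. By~\eqref{eq:weights}, $Q\le4^{-m}=\sum_sw_sI_s$. This proves~\eqref{eq:pointwise}. Taking expectations and applying Lemma~\ref{lem:leader} gives~\eqref{eq:sandwich}.

\paragraph{The degree.}
Fix $U$. The leaders are then fixed, and $Q$ is a polynomial in the $Y_j$ whose coefficients do not depend on $x$. If $J=0$, its degree is $1\le r$. If $J\ge1$, then $\delta\le L$, so $r\ge15$. For $s<J$ we have $L/\Delta_s\ge1$, so factor $s$ has degree at most $4\sqrt{L/\Delta_s}=\frac{4r}{15}2^{-s/2}$. Consequently,
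\[
\deg Q\le1+\frac{4r}{15}\sum_{s\ge0}2^{-s/2}\le1+\frac{14r}{15}\le r.
\]

\paragraph{Dependence on the aggregate.}
An average of variables has norm $1$, so Lemma~\ref{lem:cheb} gives $\|Q\|\le5^r$. For fixed $U$, a monomial of $Q$ is the indicator that $x(\pi_j)\ge U_j$ for at most $r$ specified rounds $j$. After merging conditions on the same category, this is an event of the form used to define $d_r$. Its probabilities under $\mu$ and $\nu$ differ by at most $d_r(\mu,\nu)$. Summing over monomials and averaging over $U$ completes the proof.
\end{proof}

\subsection{The Transfer Theorem}

\begin{theorem}\label{thm:transfer}
Let $H\ge2$ and $r\ge1$, and put
\[
\kappa=(1+3\delta)\Bigl(1+\frac1{r^2}\Bigr)=1+O\!\left(\frac{\log(Hr)}{r^2}\right).
\]
Let $\widetilde\pi$ be the output of Algorithm~\ref{alg:main} on any policy $\pi$. For all populations $\mu,\nu$ on $K$,
\[
V_\mu(\widetilde\pi)\ \ge\ \frac{V_\nu(\pi)}{\kappa}-5^r r^2H\cdot d_r(\mu,\nu).
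\]
In particular, $V_\mu(\widetilde\pi)\ge V_\nu(\pi)/\kappa$ whenever $\mu\equiv_r\nu$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
The partitions, and hence $g_t$, are piecewise constant in $t$. Let $g^\pi(x)=\frac1Z\int_1^Tg_t(x)\,dt$. By~\eqref{eq:sandwich} and Lemma~\ref{lem:coarse},
\[
g^\pi(x)\le\frac1Z\sum_{s=0}^Jw_s(1+2\Delta_s)F(x,\pi^{\Delta_s})=F(x,\widetilde\pi).
\]
For the other direction, write $f_t=\prod_{j\le t}x(\pi_j)$ for integer $t$. We have
\[
f_{t+T-1}\le(1-1/H)^{Hr^2}f_t\le\frac{f_t}{1+r^2}.
\]
Summing over $t\ge1$ shows that $\sum_{t\ge T}f_t\le F(x,\pi)/(1+r^2)$. By~\eqref{eq:weights} and~\eqref{eq:sandwich}, it follows that $g^\pi(x)\ge\frac1Z\sum_{t<T}f_t\ge F(x,\pi)/\kappa$. We have proved
\begin{equation}\label{eq:global}
F(x,\pi)/\kappa\le g^\pi(x)\le F(x,\widetilde\pi).
\end{equation}
Since $Z\ge1$, Proposition~\ref{prop:cert} also gives $|\E_\mu g^\pi-\E_\nu g^\pi|\le(T-1)5^rd_r(\mu,\nu)$. Averaging the left inequality of~\eqref{eq:global} under $\nu$ and the right one under $\mu$ proves the theorem.
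\end{proof}

\begin{corollary}\label{cor:upper}
For all $H\ge2$ and $r\ge1$, we have $\rho_r(H)\le\kappa$. Furthermore, if $\nu\equiv_r\mu$ is any fitted model and $V_\nu(\pi)\ge\vs_\nu/\beta$, then $V_\mu(\widetilde\pi)\ge\vs_\mu/(\beta\kappa^2)$.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:upper}]
The score $\E_\mu g^\pi$ depends only on the aggregate of $\mu$ and on the first $T$ entries of $\pi$. An order-$r$ planner can therefore choose a policy $\pi$ of maximum score and output $\widetilde\pi$. For every policy $\pi'$, inequality~\eqref{eq:global} gives
\[
V_\mu(\widetilde\pi)\ge\E_\mu g^\pi\ge\E_\mu g^{\pi'}\ge V_\mu(\pi')/\kappa.
\]
This proves the first claim. For the second, Theorem~\ref{thm:transfer} with the populations exchanged gives $\vs_\nu\ge\vs_\mu/\kappa$. Combine this with $V_\mu(\widetilde\pi)\ge\vs_\nu/(\beta\kappa)$.
\end{proof}

When $r^2\ge\log H$, the losses $\kappa^2-1$ and $\kappa-1$ have the same order. In this regime, it suffices to fit any persona table, solve it with the algorithm of~\cite{KB}, and coarsen the result. For fixed $\varepsilon$ and $r=O(\sqrt{\log H/\varepsilon})$, errors in the tables are amplified by $H^{1+o(1)}$. An amplification of $H-1$ already occurs when evaluating a single fixed category.

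\section{Matching Lower Bounds}

We now show that no planner improves on this rate. The idea is that order-$r$ aggregates cannot detect an extra churn risk of order $1/r^2$ attached to each new category. We therefore look for instances in which variety is valuable, but such a risk removes its benefit.

\subsection{Reduction to a Tax on Variety}

\begin{lemma}\label{lem:hide}
If $\mu_0\equiv_r\mu_1$ and $\vs_{\mu_1}>0$, then $\rho_r(H)\ge\vs_{\mu_0}/\vs_{\mu_1}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
Take $N$ disjoint copies of the catalog. For $j\in[N]$, define a population $\nu_j$ as follows. Each user belongs to a uniformly random copy and leaves upon seeing any category outside it. Within copy $j$, profiles follow $\mu_0$. Within every other copy, they follow $\mu_1$. All the $\nu_j$ have the same order-$r$ aggregate, and $\vs_{\nu_j}\ge\vs_{\mu_0}/N$.

A planner outputs the same randomized policy for all $j$. Choose $j$ so that its first recommendation lies in copy $j$ with probability at most $1/N$. Only users from the copy of the first recommendation contribute any likes. The value on $\nu_j$ is therefore at most $\frac1N\bigl(\vs_{\mu_0}/N+\vs_{\mu_1}\bigr)$. Let $N\to\infty$.
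\end{proof}

For a population $\lambda$ and $a\in(0,1)$, define the \emph{taxed value}
\[
W_\lambda(a)=\sup_\pi\sum_{t\ge1}(1-a)^{D_t}\,\E_{x\sim\lambda}\prod_{j\le t}x(\pi_j).
\]
Lemma~\ref{lem:moments} and~\eqref{eq:vetovalue} give $\vs_{\lambda[\xi_0]}\ge(1-r^2a)\vs_\lambda$ and $\vs_{\lambda[\xi_1]}\le W_\lambda(a)$. By~\eqref{eq:same} and Lemma~\ref{lem:hide}, whenever $\vs_\lambda>0$,
\begin{equation}\label{eq:tax}
\rho_r(H)\ge(1-r^2a)\,\frac{\vs_\lambda}{W_\lambda(a)}.
\end{equation}
Scaling all type weights leaves this ratio unchanged. We use unnormalized weights below.

\subsection{Low Orders: A Large Loss}

\begin{proposition}\label{prop:low}
For all $H\ge4$ and $r\ge1$, we have $\rho_r(H)\ge\lfloor\log_4H\rfloor/(64r^2)$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:low}]
Let $n=\lfloor\log_4H\rfloor$. There are $n$ categories and $n$ types. Type $i$ has weight $4^{-i}$ and profile
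\[
x_i(k)=\begin{cases}1-2^{-i-k},&k\le i,\\0,&k>i.\end{cases}
\]
All entries are at most $1-4^{-n}\le1-1/H$.

Consider the policy that recommends category $k$ for $4^{k-1}$ rounds, for $k=1,\dots,n$ in order. Type $i$ leaves by the end of phase $i$ with probability at most $\sum_{k\le i}4^{k-1}2^{-i-k}\le1/2$. It thus contributes at least $4^{-i}\cdot4^{i-1}/2=1/8$, and $\vs_\lambda\ge n/8$.

Under any policy, type $i$ reaches and likes the $m$-th recommendation of category $k$ with probability at most $x_i(k)^m$. The total welfare earned on category $k$ is therefore at most $\sum_{i\ge k}4^{-i}2^{i+k}\le2$. Welfare earned on the $d$-th distinct category is multiplied by at most $(1-a)^d$ in the taxed value. Hence $W_\lambda(a)\le2/a$. Substituting $a=1/(2r^2)$ into~\eqref{eq:tax} proves the claim.
\end{proof}

\subsection{High Orders: A Slowly Vanishing Loss}

Proposition~\ref{prop:low} says nothing once $r^2$ exceeds $\log H$. For this regime, we construct an instance with a base welfare of $1$ that does not depend on how quickly the RS moves through the catalog. Each category visited adds a small bonus, and the tax cancels these bonuses.

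\begin{proposition}\label{prop:high}
If $H>64r^2$, then
\[
\rho_r(H)\ge1+\frac1{30}\min\left\{1,\ \frac{\log\bigl(H/(64r^2)\bigr)}{32r^2}\right\}.
\]
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:high}]
Put $n=32r^2$ and $\gamma=\min\{1,\frac1n\log\frac H{2n}\}$. For $k\in[n]$, let
\[
\ell_k=(1+\gamma)^k,\qquad G_k=\frac1{n\ell_k},\qquad p_k=\frac1{1+G_k},\qquad b_k=\frac{\ell_k}{1+\ell_k}\le p_k.
\]
There are $n$ categories and $n+1$ types. Type $i\le n$ has weight $\gamma G_i$, and type $n+1$ has weight $G_n$. By telescoping, the types $i>k$ have total weight $G_k$. The profiles are
\[
x_i(k)=\begin{cases}p_k,&k<i,\\ b_k,&k=i,\\0,&k>i.\end{cases}
\]
Since $n\ell_n\le ne^{\gamma n}\le H/2\le H-1$, all entries are at most $1-1/H$.

Fix a policy, and let $R_t=\prod_{j\le t}p_{\pi_j}$, with $R_0=1$. Every type likes the first $t$ recommendations with probability at most $R_t$. In a round $t$ with $\pi_t=k$, call the welfare from types $i>k$ the \emph{base}, and the welfare from type $k$ the \emph{bonus}. The other types contribute nothing. Because $G_kp_k=1-p_k$, the base in round $t$ is at most
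\begin{equation}\label{eq:base}
G_kR_t=R_{t-1}-R_t.
\end{equation}
If category $k$ first appears in round $t$, its total bonus over all rounds is at most
\begin{equation}\label{eq:bonus}
\gamma G_kR_{t-1}\sum_{m\ge1}b_k^m=\gamma G_k\ell_kR_{t-1}=\frac\gamma nR_{t-1}.
\end{equation}

\paragraph{The optimal value.}
Recommend category $k$ for $\lceil\ell_k\rceil$ rounds, for $k=1,\dots,n$ in order, and then keep recommending category $n$. The categories never decrease, so~\eqref{eq:base} is attained in every round. The base therefore sums to $1$.

Since $\lceil\ell_i\rceil\le2\ell_i$, type $k$ reaches phase $k$ with probability
\[
\prod_{i<k}p_i^{\lceil\ell_i\rceil}\ge\exp\Bigl(-\sum_{i<k}2\ell_iG_i\Bigr)\ge e^{-2}.
\]
Bernoulli's inequality gives $b_k^{\lceil\ell_k\rceil}\le1/2$. Hence the bonus in phase $k$ is at least $e^{-2}\gamma G_k\ell_k/2\ge\gamma/(15n)$. It follows that $\vs_\lambda\ge1+\gamma/15$.

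\paragraph{The taxed value.}
Let $a=\gamma/n$. For an arbitrary policy, put $\Phi_t=(1-a)^{D_t}R_t$, with $\Phi_0=1$. Then
\[
\Phi_{t-1}-\Phi_t=(1-a)^{D_t}(R_{t-1}-R_t)+a\,\Phi_{t-1}\,\ind\{\pi_t\text{ appears for the first time}\}.
\]
By~\eqref{eq:base}, the first term bounds the taxed base in round $t$. By~\eqref{eq:bonus} and the monotonicity of $D_t$, the second term bounds the entire taxed bonus of a category introduced in round $t$. Summing over $t$ gives $W_\lambda(a)\le\Phi_0=1$.

Finally, \eqref{eq:tax} and $\gamma\le1$ yield $\rho_r(H)\ge(1-\gamma/32)(1+\gamma/15)\ge1+\gamma/30$.
\end{proof}

\subsection{The Price of Aggregation}

\begin{theorem}\label{thm:main}
Fix $\alpha\in(0,1/2)$. There are a constant $c_\alpha>0$ and an absolute constant $c'$ such that, for all sufficiently large $H$ and all $1\le r\le H^\alpha$,
\[
1+c_\alpha\frac{\log H}{r^2}\ \le\ \rho_r(H)\ \le\ 1+c'\,\frac{\log H}{r^2}.
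\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound follows from Corollary~\ref{cor:upper}, since $\log(Hr)\le2\log H$. For the lower bound, put $z=(\log H)/r^2$. For sufficiently large $H$, we have $\lfloor\log_4H\rfloor\ge\frac12\log H$ and $\log(H/(64r^2))\ge(\frac12-\alpha)\log H$. If $z\ge256$, Proposition~\ref{prop:low} gives $\rho_r(H)\ge z/128\ge1+z/256$. If $z<256$, Proposition~\ref{prop:high} gives $\rho_r(H)\ge1+\frac1{30}(\frac12-\alpha)\frac z{256}$.
\end{proof}

The price is nonincreasing in $r$. Hence, for $H^{-0.9}\le\varepsilon\le1$, the least order that permits a ratio of $1+\varepsilon$ is $\Theta(\sqrt{\log H/\varepsilon})$.

\begin{remark}[The exponent $1/2$ cannot be raised]
For an integer $m\ge1$, repeat the upper-bound argument with $T=mH+1$ and $\Delta=1+\log T$. Writing $n=\lfloor t\rfloor$, use
\[
Q=Y_{j([n])}\cdot A_n\Bigl(\frac1n\sum_{j\le n}Y_j\Bigr)^m.
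\]
This polynomial has degree at most $1+4m^{3/2}\sqrt H$, and $\prod_jY_j\le Q\le\prod_jY_j+4^{-m}Y_{j([n])}$. Mix $\pi$ and $\pi^\Delta$ in the proportion $1:4^{-m}(1+2\Delta)$. For $r\ge1+4m^{3/2}\sqrt H$, this gives
\[
\rho_r(H)\le\frac{1+4^{-m}(1+2\Delta)}{1-e^{-m}}.
\]
If $r=\lceil H^\alpha\rceil$ with $\alpha>1/2$, we can take $m$ to grow as a positive power of $H$. The loss is then smaller than every inverse polynomial in $H$.
\end{remark}

\section{Aggregation under Richer Feedback}

Consider the departing-bandit dynamics of~\cite{BCLLM}. For each category, a profile now specifies a like-probability and a probability of leaving after a dislike. We require the overall probability of leaving to be at least $1/H$ in every round. The order-$r$ aggregate gives the joint law of both parameters on every set of at most $r$ categories, and policies may adapt to feedback. Let $\rho_r^{\mathrm{rich}}(H)$ be the resulting price.

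\begin{proposition}\label{prop:rich}
If $2\le r\lceil\log_2H\rceil\le H$, then $\rho_r^{\mathrm{rich}}(H)\ge\dfrac{H-1}{4r\lceil\log_2H\rceil}$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:rich}]
Put $b=\lceil\log_2H\rceil$ and $n=rb$. A user holds independent uniform strings $z_1,\dots,z_r\in\{0,1\}^b$ and a favorite $y\in\{0,1\}^b$. In $\mu_0$, we set $y=z_1\oplus\dots\oplus z_r$. In $\mu_1$, the favorite is uniform and independent of the strings.

There is a \emph{probe} category for each of the $n$ bits. If the bit is $1$, the user likes the probe with probability $1-1/n$ and otherwise leaves. If the bit is $0$, the user dislikes it and leaves with probability $1/n$. Thus a user who stays reveals the bit. There is also a \emph{target} category for each string in $\{0,1\}^b$. The user likes target $y$ with probability $1-1/H$, dislikes all other targets, and leaves after disliking any target.

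A set of at most $r$ categories either contains no target, or contains no probe of some $z_i$. In the second case, $y$ is uniform and independent of the probed bits under both populations. Hence $\mu_0\equiv_r\mu_1$.

On $\mu_0$, showing every probe and then repeating target $y$ earns at least $(1-1/n)^n(H-1)\ge(H-1)/4$. On $\mu_1$, any policy earns at most $n-1$ in expectation before its first target. That target is correct with probability $2^{-b}\le1/H$, and otherwise the session ends. Thus $\vs_{\mu_1}\le n-1+(H-1)/H\le n$. The proof of Lemma~\ref{lem:hide} applies unchanged to adaptive policies, and gives the claim.
\end{proof}

\section{Discussion and Future Work}

We determined how much an RS must know about the dependence between preferences in order to plan under churn. In \textsc{Rec-APC}, tables of order about $\sqrt{\log H}$ are necessary and sufficient, whatever the size of the catalog or the diversity of the population. The personas used for planning need only reproduce these tables, provided that the resulting policy is coarsened. With richer feedback, the RS can use one response to interpret another, and an almost linear order becomes necessary.

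Several questions remain. First, our constants are large and not optimized, so the results describe asymptotic rates. Sharp values of $\rho_2(H)$ and $\rho_3(H)$ would be of practical interest. Second, coarsening is inexpensive, but we make no efficiency claim about fitting a model or solving it. Third, our planner is randomized, and we do not know whether a deterministic planner achieves the same rate. Finally, we assume access to all tables of order $r$, and releasing them is not by itself a formal privacy guarantee. Theorem~\ref{thm:transfer} allows them to be noisy. It would be useful to know how few of them, chosen adaptively and released privately, are enough.

\end{document}
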